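# Derivative-Free Bound-Constrained Optimization for Solving a Sequence of Problems at Optimal Total Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curtis, Dezfulian, and Wächter introduced a model-based derivative-free optimization (DFO) method for sequences of related bound-constrained problems and proved that each run drives a stationarity measure to zero. We strengthen their theorem to a tight bound on the cost of the whole sequence. Suppose that $T$ nonconvex problems in $n$ variables, indexed by $m$ hyperparameters, arrive one at a time in arbitrary order, and that the black box can be evaluated only at the current hyperparameters. With a new rule for choosing initial points, the method finds an $\epsilon$-stationary point of every problem using
$$O\big(n\epsilon^{-2}\min\{T,\epsilon^{-2m/\nu}\}^{m/(m+\nu)}\big)$$
evaluations in total. Here $\nu=1$ for Lipschitz and $\nu=2$ for smooth dependence on the hyperparameters. The optimal bound for one problem, applied $T$ times, gives only $O(n\epsilon^{-2}T)$. We prove that in high dimension no algorithm, even a randomized one, improves on our bound by more than a constant factor.

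**AMS classification.** 65K05, 68Q25, 90C30, 90C56

## 1. Introduction

We study the repeated minimization of a smooth, expensive, black-box function whose hyperparameters change from one instance to the next. An example is a simulator that is recalibrated whenever new data arrive. The relevant cost is the number of evaluations spent on all instances together, and one hopes that early instances make later ones cheaper.

Curtis, Dezfulian, and Wächter [7] designed a trust-region method for this setting. It accepts surrogate values at interpolation points, and their experiments show a benefit from stored evaluations. Their main result [7, Theorem 2.8] says that the stationarity measure vanishes along each run. It gives no rate, and its conclusion is the same with or without a history.

For nonconvex problems, it is not evident that a history helps in the worst case. A small change in the hyperparameters can destroy a stationary point and open a long path of descent, so nearby problems need not have nearby solutions. We show that the total descent over all runs can nevertheless be kept sublinear in the number of problems, and we determine the best possible total cost.

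### 1.1. Contributions

Our results are expressed through the quantity
$$\mathcal N(T,\epsilon):=\epsilon^{-2}\min\{T,\epsilon^{-2m/\nu}\}^{m/(m+\nu)},\tag{1}$$
where $\nu\in[1,2]$ measures regularity in the hyperparameters. The Lipschitz condition used in [7] corresponds to $\nu=1$.

Theorem 2.6 retains the conclusion of [7, Theorem 2.8] and adds a bound for all runs together. It shows that $O(\mathcal N(T,\epsilon))$ exact and $O(n\mathcal N(T,\epsilon))$ surrogate evaluations solve all $T$ problems to accuracy $\epsilon$. For example, $T$ members of a smooth one-parameter family cost as much as $O(T^{1/3})$ unrelated problems. The theorem also shows that the average stationarity measure tends to zero when only one iteration is allowed per problem.

Theorem 4.5 shows that every randomized algorithm needs $\Omega(n\mathcal N(T,\epsilon))$ evaluations when $n$ is at least of order $\epsilon^{-2}\log(1/\epsilon)$. In this regime, the dependence on $n$, $T$, and $\epsilon$ is optimal simultaneously. Corollary 4.6 shows that, for $m\ge5$, further smoothness in the hyperparameters does not lower the exponent $m/(m+2)$.

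For $T=1$, the upper and lower bounds are known. Our contribution is the dependence on $T$.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_j$ for the $j$th unit vector, $[n]:=\{1,\dots,n\}$, and $\tau_+:=\max\{\tau,0\}$. Unless indicated otherwise, $\nabla f(x,\theta)$ is the gradient with respect to $x$.

### 1.3. Problem Formulation

Let $\Omega=[x_L,x_U]\subseteq\mathbb R^n$ be a box with nonempty interior and possibly infinite bounds, and let $\Theta\subseteq[0,1]^m$. For $\theta\in\Theta$, consider
$$\min_{x\in\Omega}f(x,\theta),\qquad f(x,\theta):=h(F(x,\theta),\theta),\tag{2}$$
where $h$ is known and $F$ is a vector-valued black box that cannot be evaluated outside $\Omega$. A direction $d$ is *admissible* at $x$ if $x+d\in\Omega$ and $\|d\|\le1$. The stationarity measure is
$$\pi(x,\theta):=\max\{-\nabla f(x,\theta)^Td:\ d\text{ admissible at }x\}.\tag{3}$$

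Given a precision $\delta>0$, a surrogate returns a value satisfying
$$|\tilde f(x,\theta,\delta)-f(x,\theta)|\le\kappa_{\rm app}\delta.\tag{4}$$
This holds when $h$ is Lipschitz and the components of $F$ are approximated as in [7]. An exact value is always a valid surrogate value.

### 1.4. Sequence of Optimization Problems

The hyperparameters $\theta_1,\theta_2,\ldots\in\Theta$ are exogenous and arbitrary. After receiving $\theta_t$, an algorithm may evaluate $F(\cdot,\theta_t)$ and its surrogate. It must return a point before it receives $\theta_{t+1}$. It may store everything it has seen, and only evaluations are counted.

In contrast to [7], we keep $\Omega$ fixed, and data that enter $h$ are counted among the hyperparameters. We also use Euclidean trust regions and state our assumptions on $\Omega$ rather than on enlarged sublevel sets.

### 1.5. Literature Review

The convergence theory of model-based DFO is presented in [6]. For one problem with unrelaxable convex constraints, Hough and Roberts [14] proved an $O(\epsilon^{-2})$ bound. Bounds of $O(n\epsilon^{-2})$ evaluations for trust-region methods appear in [4], which allows inexact values, and in [9], which also treats unrelaxable bounds. In high dimension, this order is optimal for deterministic [17] and randomized [20] algorithms. A better worst-case order must therefore come from the relation between the problems.

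Stationarity guarantees for time-varying nonconvex objectives are studied in [11, 13]. Starting each run from the preceding solution leads to bounds in terms of $\sum_t\sup_x|f(x,\theta_t)-f(x,\theta_{t-1})|$, which can be of order $T$ here. Warm starts have also been used in Bayesian optimization [18] and analyzed for convex parametric problems with a precomputed memory [16]. Srinivas and Blum [19] use all earlier solutions as candidates, in a model where the cost of a run is bounded by the distance to the solution. We know of no earlier bound of the form (1) for the setting of Section 1.4.

Several of our tools come from other areas. Grouping similar contexts is standard in online learning [12]. Our grouping uses Minty's change of variables [15], which is related to Dudley's approximation of convex bodies [10]. Shrinking a set of plausible slopes and tracking its volume is familiar from contextual pricing [5].

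The lower bound uses randomly rotated chains [3] and cutoffs similar to those in [1]. Its factor $n$ uses an idea of Xia and Yuan [20]: each hidden direction must be estimated to within a constant angle before the next becomes visible. The new part of the construction is the coupling of many such chains across problems.

### 1.6. Organization

Section 2 states the algorithm and the main theorem. Section 3 constructs the initial points and bounds the total descent. Section 4 proves the lower bound, and Section 5 concludes. The trust-region arguments are in the appendices.

## 2. A Derivative-Free Algorithmic Framework

We make two assumptions. The first concerns each problem separately.

**Assumption 2.1.** For each $\theta\in\Theta$, the function $f(\cdot,\theta)$ is continuously differentiable, with an $L$-Lipschitz gradient on $\Omega$. There are $f_{\rm low}\in\mathbb R$, $G>0$, and a known point $\bar x\in\Omega$ such that $f\ge f_{\rm low}$ on $\Omega\times\Theta$ and $f(\bar x,\theta)\le f_{\rm low}+G$ for all $\theta\in\Theta$.

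The second relates the problems to one another.

**Assumption 2.2.** There are known $\nu\in[1,2]$ and $M\ge1$, and unknown vectors $b(x,\theta)\in\mathbb R^m$ with $\|b(x,\theta)\|\le M$, such that for all $x\in\Omega$ and $\theta,\theta'\in\Theta$,
$$|f(x,\theta')-f(x,\theta)-b(x,\theta)^T(\theta'-\theta)|\le M\|\theta'-\theta\|^\nu,\tag{5}$$
$$|\pi(x,\theta')-\pi(x,\theta)|\le M\|\theta'-\theta\|^{\nu/2}.\tag{6}$$

The next lemma, proved in Appendix A, gives the two main cases. When $h$ is Lipschitz, case (a) follows from the Lipschitz condition on $F$ in [7, Assumption 4.1], imposed on $\Omega\times\Theta$.

**Lemma 2.3.** *Under Assumption 2.1, inequalities (5) and (6) hold for suitable $b$ and $M$*

*(a) with $\nu=1$, if $f$ is Lipschitz in $\theta$, uniformly in $x$;*

*(b) with $\nu=2$, if $\Theta$ is convex, the gradient of $f$ in $(x,\theta)$ is Lipschitz, and $\nabla_\theta f$ is bounded.*

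### 2.1. Fully Linear Models

When discussing one run, we omit $\theta$. At an iterate $x_k$ with radius $\Delta_k$, we model $f(x_k+s)-f(x_k)$ by $q_k(s):=g_k^Ts+\frac12s^TH_ks$, where
$$\|g_k-\nabla f(x_k)\|\le\kappa_{\rm eg}\Delta_k\quad\text{and}\quad\|H_k\|\le\kappa_{\rm bhm}.\tag{7}$$
The composite models of [7, Lemmas 2.5 and 2.6] have these properties. The following choice, with the sampling radius of [4, 9], makes $\kappa_{\rm eg}$ independent of $n$.

**Lemma 2.4.** *Under Assumption 2.1, $n$ feasible surrogate evaluations and the value $f(x_k)$ yield a vector $g_k$ that satisfies (7) with $\kappa_{\rm eg}=L/2+\kappa_{\rm app}$.*

*Proof.* For $j\in[n]$, choose $\tau_j$ with $|\tau_j|=\min\{\Delta_k/\sqrt n,(x_{U,j}-x_{L,j})/2\}$ and with a sign for which $x_k+\tau_j\mathbf e_j\in\Omega$. Set
$$[g_k]_j:=\big(\tilde f(x_k+\tau_j\mathbf e_j,\tau_j^2)-f(x_k)\big)/\tau_j.$$
By (4) and Taylor's theorem, the error in this component is at most $(L/2+\kappa_{\rm app})|\tau_j|$. Finally, $\sum_j\tau_j^2\le\Delta_k^2$. ∎

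### 2.2. Algorithm Description

Each run uses the iteration of [7], which we restate. Let $\pi_k:=\pi(x_k)$, and let $\pi_k^q$ be the value of (3) with $g_k$ in place of the gradient.

> **Algorithm 1: One trust-region run**
>
> **Require:** $x_0\in\Omega$; $0<\Delta_0\le\Delta_{\max}\le1$; $\gamma_{\rm dec},\eta\in(0,1)$; $\gamma_{\rm inc}>1$; $\mu,\epsilon_c>0$; $\kappa_{\rm fcd}\in(0,\frac12]$.
>
> For $k=0,1,\dots$:
>
> 1. Build $q_k$ satisfying (7). If $\pi_k^q\le\epsilon_c$ and $\Delta_k>\mu\pi_k^q$ (criticality step), go to step 4.
> 2. Find $s_k$ with $x_k+s_k\in\Omega$, $\|s_k\|\le\Delta_k$, and
> $$-q_k(s_k)\ge\kappa_{\rm fcd}\,\pi_k^q\min\{\pi_k^q/(\kappa_{\rm bhm}+1),\Delta_k\}.\tag{8}$$
> 3. Evaluate $f(x_k+s_k)$. If $f(x_k)-f(x_k+s_k)\ge-\eta q_k(s_k)$, the iteration is *successful*: set $x_{k+1}\gets x_k+s_k$ and $\Delta_{k+1}\gets\min\{\gamma_{\rm inc}\Delta_k,\Delta_{\max}\}$, and skip step 4.
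> 4. Set $x_{k+1}\gets x_k$ and $\Delta_{k+1}\gets\gamma_{\rm dec}\Delta_k$.

A step satisfying (8) is obtained by multiplying a direction that attains $\pi_k^q$ by the minimum in (8).

The next lemma charges the work of a run to the decrease that the run actually achieves. Its proof uses standard arguments and is in Appendix A.

**Lemma 2.5.** *Under Assumption 2.1, there are constants $\kappa_\pi$ and $\kappa_{\rm sum}$, depending only on $L$, $\kappa_{\rm eg}$, $\kappa_{\rm bhm}$, and the parameters of Algorithm 1 other than $(x_0,\Delta_0)$, with the following properties. Iteration $k$ is successful whenever $\pi_k\ge\kappa_\pi\Delta_k$. For every $K$,*
$$\sum_{k<K}\Delta_k(\Delta_k+\pi_k)\le\kappa_{\rm sum}\big(\Delta_0^2+f(x_0)-f(x_K)\big).\tag{9}$$

We attach an index $t$ to the quantities of the $t$th run. This run starts at the point $x_{t,0}$ supplied by Algorithm 3 in Section 3 and performs $K_t$ iterations. Its final iterate is $\hat x_t$, and $\hat f_t:=f(\hat x_t,\theta_t)$.

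When an accuracy is prescribed, the runs are managed as follows. Only problems that cause a run are numbered and stored.

> **Algorithm 2: Solving each problem to accuracy $\epsilon\in(0,1]$**
>
> Set $r_\epsilon:=(\epsilon/(2M))^{2/\nu}$ and $\Delta_\epsilon:=\min\{\epsilon/(2\kappa_\pi),\Delta_{\max}\}$. On receiving $\theta$:
>
> 1. If an earlier run $s$ has $\|\theta-\theta_s\|\le r_\epsilon$, return $\hat x_s$.
> 2. Otherwise, start a new run with radius $\Delta_\epsilon$. Stop after the first iteration that is not successful and has $\Delta_k\le\Delta_\epsilon$. Return the final iterate.

### 2.3. Convergence Result

In our main theorem, $C$ depends only on $m$, $\nu$, $L$, $G$, $M$, $\kappa_{\rm eg}$, $\kappa_{\rm bhm}$, and the parameters of Algorithm 1 other than $(x_0,\Delta_0)$.

**Theorem 2.6.** *Suppose that Assumptions 2.1 and 2.2 hold and that initial points are chosen by Algorithm 3. The following hold for every sequence of hyperparameters and every $T\ge1$.*

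*(a) For any initial radii and any run lengths,*
$$\sum_{t=1}^T\sum_{k<K_t}\Delta_{t,k}(\Delta_{t,k}+\pi_{t,k})\le C\Big(T^{m/(m+\nu)}+\sum_{t=1}^T\Delta_{t,0}^2\Big).\tag{10}$$
*If run $t$ is never stopped, then $\lim_{k\to\infty}\pi_{t,k}=0$.*

*(b) Let $\beta:=\nu/(2(m+\nu))$. If $\Delta_{t,0}=\Delta_{\max}t^{-\beta}$ and $K_t\ge1$ for all $t$, then*
$$\frac1T\sum_{t=1}^T\pi(x_{t,0},\theta_t)\le CT^{-\beta}.$$

*(c) Algorithm 2 returns a point with $\pi\le\epsilon$ for every problem. On the first $T$ problems, it uses at most $C\mathcal N(T,\epsilon)$ iterations. With the models of Lemma 2.4, it uses at most $C\mathcal N(T,\epsilon)$ exact evaluations and $Cn\mathcal N(T,\epsilon)$ surrogate evaluations, including those spent on choosing initial points.*

The proof, in Appendix B, combines Lemma 2.5 with the results of the next section.

## 3. Initial Point Construction

Throughout this section, Assumptions 2.1 and 2.2 hold, and $b_s:=b(\hat x_s,\theta_s)$.

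A natural initial point for run $t$ is the best of $\hat x_1,\dots,\hat x_{t-1}$, but testing them all would cost order $T^2$ evaluations overall. Inequality (5) would predict their values if the slopes $b_s$ were known. These slopes cannot be found by finite differences, because the algorithm does not control $\theta$.

We therefore maintain a polytope $P_s$ of plausible slopes, initialized to $[-M-1,M+1]^m$ when run $s$ ends, and test the candidate with the most optimistic prediction.

> **Algorithm 3: Initial point for run $t$**
>
> 1. Evaluate $f(\bar x,\theta_t)$. If $t=1$, return $\bar x$.
> 2. For $s<t$, set $v_s\gets\theta_t-\theta_s$ and $w_s\gets M\|v_s\|^\nu+1/t$.
> 3. Choose $s<t$ that minimizes $u_s:=\hat f_s+\min_{b\in P_s}b^Tv_s+5mw_s$. Evaluate $f(\hat x_s,\theta_t)$.
> 4. If $f(\hat x_s,\theta_t)\le u_s$, return whichever of $\hat x_s$ and $\bar x$ has the smaller value.
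> 5. Otherwise, *reject* $s$: set $P_s\gets P_s\cap\{b:|f(\hat x_s,\theta_t)-\hat f_s-b^Tv_s|\le w_s\}$ and go to step 3.

### 3.1. Quality and Cost of the Selection

Our first lemma shows that the selected point competes with every stored point.

**Lemma 3.1.** *During the first $T$ runs, each $P_s$ contains the cube $b_s+[-\frac1{mT},\frac1{mT}]^m$. Moreover, for all $s<t$,*
$$f(x_{t,0},\theta_t)\le\hat f_s+b_s^T(\theta_t-\theta_s)+5mM\|\theta_t-\theta_s\|^\nu+5m/t.\tag{11}$$

*Proof.* The cube lies in the initial polytope. Since $\|v_s\|_1\le m$, each $b$ in the cube has $|(b-b_s)^Tv_s|\le1/T\le1/t$. By (5), step 5 never removes such a point.

If index $j$ is accepted in step 4, then $f(x_{t,0},\theta_t)\le u_j\le u_s$ for all $s<t$. Since $b_s\in P_s$, the value $u_s$ is at most the right-hand side of (11). ∎

Next, we show that rejections are rare.

**Lemma 3.2.** *Algorithm 3 terminates. Its first $T$ calls use at most $2T+mT\log_2(m(M+1)T)$ evaluations.*

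*Proof.* Suppose that $s$ is rejected. By (5),
$$\hat f_s+b_s^Tv_s+w_s\ge f(\hat x_s,\theta_t)>u_s.$$
Hence the range of $b\mapsto b^Tv_s$ on $P_s$ has length $W>4mw_s$. In particular, $v_s\ne0$.

Let $A$ be the largest $(m-1)$-dimensional volume of a section of $P_s$ orthogonal to $v_s$, with $A=1$ if $m=1$. The polytope contains the cones that join this section to a minimizer and a maximizer of $b^Tv_s$. Its volume is thus at least $AW/(m\|v_s\|)$. The part retained in step 5 has volume at most $2Aw_s/\|v_s\|$, so the rejection at least halves the volume.

The volume starts at $(2(M+1))^m$ and, by Lemma 3.1, stays at least $(2/(mT))^m$. Each index is therefore rejected at most $m\log_2(m(M+1)T)$ times. Apart from rejections, a call uses at most two evaluations. ∎

### 3.2. Bounding the Total Descent

We will divide the runs into groups and telescope (11) within each group. Grouping by $\theta_t$ at resolution $\rho$ leaves an error of order $\rho$ from the linear term, which is too large when $\nu>1$. Grouping by $(\theta_t,b_t)$ improves the error, but creates order $\rho^{-2m}$ groups. The key observation is that one linear combination of $\theta_t$ and $b_t$ is enough. The groups are used only in the analysis.

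**Theorem 3.3.** *For any run lengths, the decreases $d_t:=f(x_{t,0},\theta_t)-\hat f_t$ satisfy*
$$\sum_{t=1}^Td_t\le(9mG+265m^2M)\,T^{m/(m+\nu)}.$$

*Proof.* Since $f_{\rm low}\le\hat f_t\le f(x_{t,0},\theta_t)\le f_{\rm low}+G$, we have $0\le d_t\le G$. Let $\rho:=3\sqrt m\,T^{-1/(m+\nu)}$, so that $\rho^\nu T\le9mT^{m/(m+\nu)}$. If $\rho>1$, then $\sum_td_t\le G\rho^\nu T$, and the result follows.

Suppose that $\rho\le1$, and define
$$\lambda:=5mM,\qquad\sigma:=4\lambda\rho^{\nu-2},\qquad z_t:=\theta_t-b_t/\sigma.$$
Since $\sigma\ge M$, we have $z_t\in[-1,2]^m$. Partition this cube into
$$\lceil3\sqrt m/(2\rho)\rceil^m\le T^{m/(m+\nu)}$$
equal subcubes. Every point of a subcube is within distance $\rho$ of its center.

Fix a subcube with center $z$. For each index $t$ with $z_t$ in this subcube, set
$$\psi_t:=\hat f_t-\tfrac\sigma2\|\theta_t-z\|^2.$$
From $\|\theta_t-z\|\le M/\sigma+\rho$, we obtain $\frac\sigma2\|\theta_t-z\|^2\le M^2/\sigma+\sigma\rho^2\le5\lambda$. All of these values $\psi_t$ thus lie in an interval of length $G+5\lambda$.

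Let $s<t$ be two such indices, and let $v:=\theta_t-\theta_s$. Since $b_s=\sigma(\theta_s-z)+\sigma(z-z_s)$,
$$b_s^Tv\le\tfrac\sigma2\big(\|\theta_t-z\|^2-\|\theta_s-z\|^2-\|v\|^2\big)+\sigma\rho\|v\|.$$
In addition,
$$\sigma\rho\|v\|\le\tfrac\sigma4\|v\|^2+4\lambda\rho^\nu\quad\text{and}\quad\lambda\|v\|^\nu\le\tfrac\sigma4\|v\|^2+\lambda\rho^\nu.$$
The second inequality follows by treating $\|v\|\le\rho$ and $\|v\|>\rho$ separately. When these bounds are substituted into (11), the terms in $\|v\|^2$ cancel, leaving
$$d_t\le\psi_s-\psi_t+5\lambda\rho^\nu+5m/t.$$

Apply this to consecutive indices in each subcube, and use $d_t\le G$ for the first index. Summing gives
$$\sum_{t=1}^Td_t\le(2G+5\lambda)T^{m/(m+\nu)}+5\lambda\rho^\nu T+5m(1+\log T).$$
Since $1+\log T\le3T^{1/3}\le3T^{m/(m+\nu)}$, the right-hand side is at most $(2G+53m\lambda)T^{m/(m+\nu)}$. ∎

**Remark 1.** Starting from the best of $\bar x,\hat x_1,\dots,\hat x_{t-1}$ also ensures (11). Hence Theorem 3.3 and inequality (10) are available without knowledge of $M$ or $\nu$, at the price of $O(T^2)$ evaluations.

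## 4. A Matching Lower Bound

We now construct problems on which Theorem 2.6(c) cannot be improved. We take $\Omega=\mathbb R^n$, $\Theta=[0,1]^m$, and $f=F$, so that $\pi=\|\nabla f\|$. Surrogate calls are answered exactly.

The problems arrive in layers, and each layer visits every cell of a grid in $\Theta$. All problems share one path of descent, the *trunk*. For a problem in layer $\ell$, only its first $\ell$ links are open, and the remaining links point in hidden directions. At the end of link $\ell$, the algorithm must traverse a *branch* that belongs to that problem alone. Opening the next link requires only a perturbation of size $O(\epsilon^2)$, but it destroys the stationary points found in the preceding layer.

### 4.1. Chains of Hidden Directions

In Sections 4.1 and 4.2, $C$ denotes absolute constants. We say that a function has *scale $s$* if its absolute value is at most $Cs^2$, its gradient has norm at most $Cs$, and its gradient is $C$-Lipschitz. Two rules will be used.

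- Scale $s$ is preserved under multiplication by $\varphi(\cdot/s')$ when $\varphi$ has scale 1 and $s'\ge s$. This follows from the product rule.
- A sum of functions of scale $s$ has scale $s$ if each vanishes, with its gradient, outside its own member of a family of disjoint sets. Indeed, at most two summands matter at any pair of points.

Fix a $C^2$ function $\omega:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Given an integer $J\ge1$ and $\sigma\in(0,\frac14]$, define $a$ and $\gamma$ by $a(0)=\gamma(0)=0$ and
$$a'(\tau)=-28\min\{(\tau-\sigma)_+,(3-\tau)_+\},\qquad\gamma'(\tau)=-(5\sigma-|\tau|)_+.$$
For $0\le j\le J$, let
$$\mathcal C_j:=\{v\in\mathbb R^J:\ v_j\ge2,\ \ v_i\le1\text{ for all }i>j\},$$
where the first condition is omitted if $j=0$. For $\ell\in[J]$, define
$$\chi_j(v):=\big(1-4\operatorname{dist}(v,\mathcal C_j)^2\big)_+^2,\qquad A(v):=\sum_{j=1}^Ja(v_j),\qquad\Gamma_\ell(v):=\sum_{j=0}^{\ell-1}\chi_j(v)\gamma(v_{j+1}).$$

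The sets $\mathcal C_j$ are convex and at mutual distance at least 1. Hence at most one $\chi_j$ is nonzero at any point. If $z$ is $v$ minus its projection onto $\mathcal C_j$, then $\nabla\chi_j(v)=-16(1-4\|z\|^2)_+z$. Thus $\chi_j$ has scale 1, $\|\nabla\chi_j\|\le8$, and $\nabla\chi_j=0$ wherever $\chi_j\in\{0,1\}$. Also, $|\gamma|\le1$, the function $A$ has scale $\sqrt J$, and $\Gamma_\ell$ has scale $\sigma$.

Since $\chi_j(v)=0$ when $j\ge1$ and $v_j\le\frac32$, the definitions give the following hiding property.

**(H)** *If $v_j\le\sigma$ for all $j>i$, then replacing these coordinates by zero leaves $A$, every $\chi_j$, and $\Gamma_1,\dots,\Gamma_i$ unchanged.*

Finally, let $\zeta_J(w):=\omega(\|w\|/(R_0\sqrt J))$, where $R_0\ge1$ is a sufficiently large absolute constant. Our first lemma shows that $\Gamma_\ell$ opens the first $\ell$ links.

**Lemma 4.1.** *Let $U$ have orthonormal columns $u_1,\dots,u_J$, let $\beta_1,\dots,\beta_J\in[-1,1]$, and with $v=U^Tw$ define*
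$$\Psi(w):=\tfrac12\|w\|^2+\zeta_J(w)\Big(A(v)+\Gamma_\ell(v)+\sum_{j=1}^J\beta_j\chi_j(v)\Big).$$
*If $\|\nabla\Psi(w)\|<\sigma$, then $\|w\|<R_0\sqrt J$ and $v\in\mathcal C_i$ for some $i\ge\ell$.*

*Proof.* The second term of $\Psi$ has scale $\sqrt J$, uniformly in $R_0\ge1$. Hence $\|w\|\le1+C\sqrt J<R_0\sqrt J$, and $\zeta_J=1$ near $w$.

Let $i$ be the largest index with $v_i>1$, or let $i=0$ if there is none. If $i\ge1$ and $v_i<2$, then $a'(v_i)\le-21$. Using $\gamma'\le0$, we obtain
$$u_i^T\nabla\Psi(w)\le2-21+8+8=-3,$$
a contradiction. Thus $v\in\mathcal C_i$, and all $\nabla\chi_j$ vanish at $v$.

If $i<\ell$, then $u_{i+1}^T\nabla\Psi(w)=\tau+a'(\tau)+\gamma'(\tau)$ with $\tau=v_{i+1}\le1$. This is at most $-\sigma$ in each of three cases. For $\tau\le-2\sigma$, use $a',\gamma'\le0$. For $|\tau|\le2\sigma$, use $\gamma'(\tau)\le-3\sigma$. For $2\sigma\le\tau\le1$, use $a'(\tau)\le-14\tau$. Hence $i\ge\ell$. ∎

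A branch is a chain of length $J'$ with $\sigma=\frac14$, all links open, and one extra cutoff. Let $U'$ have orthonormal columns $u'_1,\dots,u'_{J'}$, let $v'=U'^Ty$, and define
$$\varrho(y):=\|y\|^2-\sum_{j=1}^{J'}(v_j')^2\big(1-\omega(8v_j')\big),$$
$$\Phi(y):=\zeta_{J'}(y)\Big(A(v')+\omega\big(\varrho(y)/R_1\big)\Gamma_{J'}(v')\Big),$$
where $R_1\ge1$ is another sufficiently large absolute constant.

The function $\varrho$ is nonnegative and has a bounded Hessian, so $\|\nabla\varrho\|^2\le C\varrho$. It follows that $\omega(\varrho/R_1)$ has scale 1 and $\Phi$ has scale $\sqrt{J'}$, uniformly in $R_0,R_1\ge1$. Fix an absolute constant $C_0\ge1$ with $|\Phi|\le C_0J'$.

Let $\Phi^{[i]}$ be obtained from $\Phi$ by replacing $v'_j$ with zero for all $j>i$. Let $y^{(i)}$ be the component of $y$ orthogonal to $u'_1,\dots,u'_{i-1}$, and set $\alpha:=1/(1+R_1)$.

**Lemma 4.2.** *(a) If $\|y+\nabla\Phi(y)\|<\frac14$, then $\|y\|<R_0\sqrt{J'}$ and $v'_{J'}\ge2$.*

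*(b) If $i<J'$, $v'_j\le\frac18$ for all $j>i$, and $(v'_i)^2\le\alpha\|y^{(i)}\|^2$, then $\Phi(y)=\Phi^{[i]}(y)$.*

*Proof.* (a) As before, $\|y\|<R_0\sqrt{J'}$, so $\zeta_{J'}=1$ near $y$. The term containing $\Gamma_{J'}$ has scale 1, and hence $\|y+U'\nabla A(v')\|\le C$. Since $a'$ vanishes on $(-\infty,\frac14]$,
$$\varrho(y)\le\|y\|^2-\sum_{j:\,v'_j>1/4}(v'_j)^2\le\|y+U'\nabla A(v')\|^2<R_1.$$
Thus $\omega(\varrho/R_1)=1$ near $y$, and Lemma 4.1 applies with $\ell=J'$ and all $\beta_j=0$.

(b) The replacement does not change $\varrho$. By (H), the only term that can change is $\omega(\varrho/R_1)\chi_i(v')\gamma(v'_{i+1})$. If $\chi_i(v')\ne0$, then $v'_i>\frac32$ and
$$\varrho(y)\ge\|y^{(i)}\|^2-(v'_i)^2\ge R_1(v'_i)^2>2R_1.$$
This term therefore vanishes both before and after the replacement. ∎

We also need two facts about random directions.

**Lemma 4.3.** *Let $u$ be uniform on the unit sphere of a $d$-dimensional space.*

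*(a) For fixed $y$ and $s>0$, $\mathbb P(u^Ty>s\|y\|)\le\exp(-ds^2/2)$.*

*(b) Suppose that at most $B<d$ vectors $y_i$ are chosen in turn, each as a function of the preceding values $u^Ty_j$. With probability at least $1-\exp(-B/7)$, all of them satisfy $(u^Ty_i)^2\le(2B/d)\|y_i\|^2$.*

*Proof.* Part (a) is the spherical cap bound [2, Lemma 2.2].

For (b), apply Gram–Schmidt as the vectors arrive, inserting an extra direction by a fixed rule whenever a vector is dependent or missing. This gives orthonormal $e_1,\dots,e_B$ whose span contains all $y_i$, where $e_i$ is determined by $u^Te_1,\dots,u^Te_{i-1}$.

By induction and rotational invariance, given these values, the component of $u$ orthogonal to $e_1,\dots,e_{i-1}$ is uniform on its sphere. Thus $Z:=\sum_i(u^Te_i)^2$ has the law of the squared norm of the first $B$ coordinates of $u$. For this law, [8, Lemma 2.2] gives
$$\mathbb P(Z\ge2B/d)\le\exp\big(-(1-\log2)B/2\big)\le\exp(-B/7).$$
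Since $(u^Ty_i)^2\le Z\|y_i\|^2$, the result follows. ∎

### 4.2. A Random Sequence of Problems

Given $T$ and $\epsilon$, set
$$\bar\epsilon:=5\epsilon,\qquad r:=\bar\epsilon^{\,2/\nu},\qquad k:=\big\lfloor\min\{T,(16\sqrt m\,r)^{-m}\}^{1/(m+\nu)}\big\rfloor,\qquad\rho:=\frac1{4k},$$
$$D:=\rho^\nu,\qquad J:=\lfloor k^\nu\rfloor,\qquad\sigma:=\frac{\bar\epsilon}{4\sqrt D},\qquad J':=\Big\lfloor\frac{D}{C_0\bar\epsilon^2}\Big\rfloor,\qquad S:=Jk^m.$$
Note that $kr\le\bar\epsilon^{\,2/(m+\nu)}$ and $D/\bar\epsilon^2=(\rho/r)^\nu$. For sufficiently small $\epsilon$, independently of $T$, we therefore have $k\ge1$, $\rho\ge2r$, $J'\ge2$, and $\sigma\le\frac14$. Moreover, $S\le T$, $JD\le1$, and $J,J'\le\bar\epsilon^{-2}$.

Divide $[0,1]^m$ into $k^m$ equal cells, each identified with its center $c$. The *sites* of cell $c$ are the points of $c+4r\mathbb Z^m$ within distance $\rho$ of $c$. Any two sites are at least $4r$ apart. Each cell has at least $(16\sqrt m\,kr)^{-m}\ge k^\nu$ sites, so it contains $J$ disjoint groups of $Q$ sites, where
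$$Q:=\big\lfloor(16\sqrt m\,kr)^{-m}/J\big\rfloor\ge(16\sqrt m\,r)^{-m}/(2T).$$

The problems $t\in[S]$ correspond to the pairs $(\ell,c)$ with $\ell\in[J]$, listed in nondecreasing order of the layer $\ell=\ell(t)$. The hyperparameter $\theta_t$ is a uniformly random site in the $\ell$th group of cell $c$. Any problems after the $S$th repeat $\theta_S$ and play no role.

Let $n':=\lfloor n/2\rfloor$, assume that $n'\ge2\bar\epsilon^{-2}$, and write $x=(w,y)\in\mathbb R^{n-n'}\times\mathbb R^{n'}$. Draw a uniformly random orthonormal $J$-frame $U$ in the $w$-space. For each pair $(j,c)$, draw a uniformly random orthonormal $J'$-frame in the $y$-space, and let $\Phi_{j,c}$ be its branch function. All random choices are independent.

With $v:=U^Tw/\sqrt D$ and $\beta_{j,c}(y):=\bar\epsilon^2\Phi_{j,c}(y/\bar\epsilon)/D\in[-1,1]$, define, for all $\theta\in\mathbb R^m$,
$$\begin{aligned}f(x,\theta):=\tfrac12\|x\|^2+D\,\zeta_J\Big(\frac w{\sqrt D}\Big)\bigg[A(v)&+\sum_{t=1}^S\omega\Big(\frac{\|\theta-\theta_t\|}r\Big)\Gamma_{\ell(t)}(v)\\&+\sum_c\omega\Big(\frac{\|\theta-c\|}\rho\Big)\sum_{j=1}^J\beta_{j,c}(y)\chi_j(v)\bigg].\end{aligned}\tag{12}$$
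Here $A$, $\Gamma_\ell$, and $\chi_j$ use the trunk parameters $(J,\sigma)$. For problem $(\ell,c)$, the bracket reduces to $A+\Gamma_\ell+\sum_j\beta_{j,c}\chi_j$.

**Lemma 4.4.** *Every function (12) satisfies Assumptions 2.1 and 2.2 with $\bar x=0$ and absolute constants $L$, $G$, and $M$. If $\nu=2$, its gradient in $(x,\theta)$ is $C$-Lipschitz.*

*Proof.* In each of the sums over $t$ and $c$, the cutoffs in $\theta$ are nonzero on disjoint sets. As a function of $y/\sqrt D$, each $\beta_{j,c}$ has scale 1, because $J'\bar\epsilon^2\le D$. Consequently, as functions of $x/\sqrt D$, the terms
$$\zeta_JA,\qquad\zeta_J\Gamma_\ell,\qquad\zeta_J\sum_j\beta_{j,c}\chi_j$$
have scales $\sqrt J$, $\sigma$, and 1, respectively. Hence $\nabla f(\cdot,\theta)$ is $C$-Lipschitz and $f\ge-CDJ\ge-C$. Also, $f(0,\theta)=0$.

The part of $f$ that depends on $\theta$ consists of two sums of the form $\sum_i\omega(\|\theta-\vartheta_i\|/s)\,p_i(x)$, with $s=r$ and $s=\rho$. Since $D\sigma^2=r^\nu/16$ and $D=\rho^\nu$, both satisfy $|p_i|\le Cs^\nu$ and $\|\nabla p_i\|\le Cs^{\nu/2}$.

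The first and second derivatives of such a sum in $\theta$ are bounded by $Cs^{\nu-1}\le C$ and $Cs^{\nu-2}$. For $\delta:=\|\theta'-\theta\|$, its first-order Taylor remainder is thus at most
$$C\min\{s^{\nu-1}\delta,\ s^{\nu-2}\delta^2\}\le C\delta^\nu.$$
This proves (5) with $b=\nabla_\theta f$.

Its mixed derivative is bounded by $Cs^{\nu/2-1}$, so its gradient in $x$ changes by at most $Cs^{\nu/2}\min\{1,\delta/s\}\le C\delta^{\nu/2}$. This proves (6). For $\nu=2$, the same derivative bounds give the last claim. ∎

### 4.3. Evaluation Complexity

We can now prove the lower bound. It applies to the setting of Section 1.4, and it continues to hold if the algorithm is granted some evaluations at hyperparameters of its own choice.

**Theorem 4.5.** *Fix $m$, $\nu$, and positive $L$, $G$, and $M$. There are $c_*,C_*>0$ such that the following holds for all $T\ge1$, $\epsilon\le c_*$, and $n\ge C_*\epsilon^{-2}\log(1/\epsilon)$.*

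*Consider a possibly randomized algorithm that makes at most $c_*n\mathcal N(T,\epsilon)$ exact evaluations, of which at most $c_*\epsilon^{-2m/\nu}/T$ use a hyperparameter other than the current one. There are a function satisfying Assumptions 2.1 and 2.2 and a fixed sequence $\theta_1,\dots,\theta_T$ for which, with probability at least $\frac34$, some returned point has $\pi>\epsilon$.*

*Proof.* Multiplying $f$ and $\epsilon$ by a constant reduces the claim to the constants of Lemma 4.4. By averaging, it suffices to fix the random seed of the algorithm and show that it fails with probability at least $\frac34$ on the random instance (12). We may assume that it respects both evaluation limits and returns a point for each problem whatever answers it receives.

Let $B:=\lfloor\alpha n'/4\rfloor$. We use the word *query* for an evaluation or a returned point in the first $S$ problems. The quantity $S(J'-1)B$ is at least a constant multiple of $k^mn\epsilon^{-2}$, and hence of $n\mathcal N(T,\epsilon)$. For small $c_*$ and large $C_*$, there are therefore at most $S(J'-1)B$ queries.

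*A simulated run.* Answer each query made during problem $t$ using (12) with three changes.

1. Replace $v_j$ by zero for all $j>\ell(t)$.
2. Omit the terms with indices $t'>t$ from the first sum.
3. After the first change, at most one branch $(j,c)$ has nonzero weight $\omega(\|\theta-c\|/\rho)\chi_j(v)$. If there is one, charge the query to it. If this is the $N$th query charged to that branch, say that it belongs to *phase* $i:=\min\{J',\lceil N/B\rceil\}$, and replace $\Phi_{j,c}$ by $\Phi^{[i]}_{j,c}$.

Consider the following events in the simulated run. In the last two, the columns $u'_j$ and the projection $y^{(i)}$ refer to the branch being charged.

- $E_1$: a query during some problem $t$ has $\|\theta-\theta_{t'}\|<2r$ for some $t'>t$.
- $E_2$: a query in some layer $\ell$ has $\|w\|<2R_0\sqrt{JD}$ and $u_j^Tw>\sigma\sqrt D$ for some $j>\ell$.
- $E_3$: a query in some phase $i$ has $\|y\|<2R_0\bar\epsilon\sqrt{J'}$ and $u_j'^Ty>\bar\epsilon/8$ for some $j>i$.
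- $E_4$: a query in some phase $i<J'$ has $(u_i'^Ty)^2>\alpha\|y^{(i)}\|^2$.

If none occurs, then every simulated answer is correct. Indeed, the omitted terms vanish, and the two replacements have no effect by (H) and Lemma 4.2(b). Outside the balls in $E_2$ and $E_3$, the corresponding cutoff $\zeta$ is zero. By induction over the queries, the true and simulated runs then coincide.

*Probability of $E_1$.* A query at the current hyperparameter cannot cause $E_1$. Any other query is at distance less than $2r$ from at most one site. Let $V_t$ count the latter queries that precede problem $t$ and are this close to a site in its group. The simulation before problem $t$ is independent of $\theta_t$. Thus, for small $c_*$,
$$\mathbb P(E_1)\le\sum_t\frac{\mathbb E V_t}{Q}\le\frac{c_*\epsilon^{-2m/\nu}}{TQ}\le\frac18.$$

*Probability of the other events.* Fix column $j$ of one frame. Condition on the earlier columns of that frame, on all other frames, and on the hyperparameters. The column is then uniform on the unit sphere of a space of dimension at least $n'/2$.

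For the trunk, this conditioning determines all queries in layers below $j$. For a branch, it determines all queries in that branch's phases below $j$. Since $JD\le1$ and $J'\bar\epsilon^2\le1$, each violation in $E_2$ or $E_3$ requires the column to have cosine greater than $\bar\epsilon/(16R_0)$ with one of these fixed vectors. Lemma 4.3(a) bounds its probability.

Up to the end of phase $j<J'$ of a branch, the simulation uses $u'_j$ only through the values $u_j'^Ty=u_j'^Ty^{(j)}$ at the at most $B$ queries of that phase. It uses no later column. Lemma 4.3(b) thus bounds the probability of a violation in $E_4$ during this phase by $\exp(-B/7)$.

There are at most $2\epsilon^{-2m-2}$ columns and $n\epsilon^{-2m-2}$ queries. Hence, for large $C_*$,
$$\mathbb P(E_2\cup E_3\cup E_4)\le2n\epsilon^{-4m-4}\exp\Big(-\frac{n'\bar\epsilon^2}{1024R_0^2}\Big)+2\epsilon^{-2m-2}\exp\Big(-\frac B7\Big)\le\frac18.$$

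*Failure of the algorithm.* Suppose that none of the four events occurs. Among the $S$ branches, some branch $(\ell,c)$ is charged at most $(J'-1)B$ queries. All of these belong to phases below $J'$.

Let $(w,y)$ be the point returned for problem $(\ell,c)$, and suppose that its gradient has norm at most $\epsilon$. Since $\epsilon/\sqrt D<\sigma$, Lemma 4.1 gives $\|w\|<R_0\sqrt{JD}$ and $v\in\mathcal C_i$ for some $i\ge\ell$. As $E_2$ does not occur, $i=\ell$. This query is therefore charged to branch $(\ell,c)$, and
$$\nabla_yf=\bar\epsilon\big(y/\bar\epsilon+\nabla\Phi_{\ell,c}(y/\bar\epsilon)\big).$$
Since $\epsilon/\bar\epsilon<\frac14$, Lemma 4.2(a) gives $\|y\|<R_0\bar\epsilon\sqrt{J'}$ and $u_{J'}'^Ty\ge2\bar\epsilon$. This is an occurrence of $E_3$, a contradiction. ∎

The final result concerns problems whose hyperparameters enter only as data in a least-squares term. When $m\ge5$ and $n$ is of order $\epsilon^{-2}\log(1/\epsilon)$, its extra condition allows $T$ up to a positive power of $1/\epsilon$.

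**Corollary 4.6.** *Let $\nu=2$, let $n$ and $\epsilon$ be as in Theorem 4.5 with suitable constants, and suppose that $n\epsilon^{-2}T^{m/(m+2)}\le\epsilon^{-m}/T$. Then $\Omega(n\epsilon^{-2}T^{m/(m+2)})$ evaluations are needed even for bound-constrained problems (2) in which $F$ is independent of $\theta$ and $f$ is quadratic in $\theta$.*

*Proof.* Let $f_0$ be the instance (12) for dimension $n-m$ and accuracy $2\epsilon$. Let $L_0$ be an absolute Lipschitz constant for its joint gradient. On $\mathbb R^{n-m}\times[-1,2]^m$, define
$$F(x,\xi):=(f_0(x,\xi),\xi),\qquad f((x,\xi),\theta):=f_0(x,\xi)+L_0\|\xi-\theta\|^2.$$
Assumptions 2.1 and 2.2 hold with constants depending only on $m$.

Suppose that $\pi((x,\xi),\theta_t)\le\epsilon$. Since $\nabla_\xi f_0(x,\theta_t)=0$ by (12),
$$(\xi-\theta_t)^T\nabla_\xi f\ge L_0\|\xi-\theta_t\|^2.$$
If $\xi\ne\theta_t$, the unit step from $\xi$ toward $\theta_t$ stays in $[-1,2]^m$. Thus $\|\xi-\theta_t\|\le\epsilon/L_0$. Together with $\|\nabla_xf_0(x,\xi)\|\le\epsilon$, this gives $\|\nabla_xf_0(x,\theta_t)\|\le2\epsilon$.

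Each evaluation of $F$ is one evaluation of $f_0$ at some hyperparameter in $\mathbb R^m$, which the proof of Theorem 4.5 permits. By the extra condition, a small constant times $n\epsilon^{-2}T^{m/(m+2)}$ evaluations respects both limits in that theorem. ∎

## 5. Conclusion

With suitable initial points, the method of Curtis, Dezfulian, and Wächter solves an arbitrary sequence of $T$ related problems to accuracy $\epsilon$ using $O(n\mathcal N(T,\epsilon))$ evaluations. This order is optimal in high dimension. The saving is largest when there are few hyperparameters, and our constants depend on their number. We have not determined the optimal cost for fixed small $n$, nor whether the rate in Theorem 2.6(b) is sharp. The practical performance of Algorithm 3 remains to be tested.

## Appendix A. Proofs of Lemmas 2.3 and 2.5

*Proof of Lemma 2.3.* In case (a), let $M_0$ be the Lipschitz constant in $\theta$. Inequality (5) holds with $b=0$. Put $\delta:=\|\theta'-\theta\|>0$ and $\psi:=f(\cdot,\theta')-f(\cdot,\theta)$. Then $|\psi|\le M_0\delta$, and $\nabla\psi$ is $2L$-Lipschitz.

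For admissible $d$ and $\tau:=(\delta/\sqrt m)^{1/2}\le1$, the point $x+\tau d$ is feasible. Taylor's theorem gives
$$|\nabla\psi(x)^Td|\le2M_0\delta/\tau+L\tau\le(2M_0m^{1/4}+L)\sqrt\delta.$$
This implies (6).

In case (b), take $b=\nabla_\theta f$. Then (5) is Taylor's theorem, and (6) follows from $|\pi(x,\theta')-\pi(x,\theta)|\le\|\nabla f(x,\theta')-\nabla f(x,\theta)\|$. ∎

*Proof of Lemma 2.5.* Write $f_k:=f(x_k)$, and define
$$\kappa_{\rm ef}:=\kappa_{\rm eg}+\frac{L+\kappa_{\rm bhm}}2,\qquad c_0:=\min\Big\{\mu,\frac1{\kappa_{\rm bhm}+1},\frac{(1-\eta)\kappa_{\rm fcd}}{\kappa_{\rm ef}}\Big\},\qquad\kappa_\pi:=2\max\{\kappa_{\rm eg},1/c_0\}.$$
By (7), we have $|\pi_k-\pi_k^q|\le\kappa_{\rm eg}\Delta_k$ and $|f(x_k+s_k)-f_k-q_k(s_k)|\le\kappa_{\rm ef}\Delta_k^2$.

If $\pi_k\ge\kappa_\pi\Delta_k$, then $\pi_k^q\ge\pi_k/2\ge\Delta_k/c_0$. No criticality step is taken, and (8) gives
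$$-q_k(s_k)\ge\kappa_{\rm fcd}\pi_k^q\Delta_k\ge\kappa_{\rm ef}\Delta_k^2/(1-\eta).$$
The iteration is therefore successful, with $f_k-f_{k+1}\ge\eta\kappa_{\rm fcd}\pi_k\Delta_k/2$. It follows that, in every iteration,
$$\pi_k\Delta_k\le\kappa_\pi\Delta_k^2+\frac{2(f_k-f_{k+1})}{\eta\kappa_{\rm fcd}}.\tag{13}$$

A successful iteration is not a criticality step. Since $\Delta_k\le1$, it has $\pi_k^q\ge\min\{\epsilon_c,1/\mu\}\Delta_k$. By (8), it satisfies $f_k-f_{k+1}\ge c_1\Delta_k^2$ for a constant $c_1>0$. Thus, in every iteration,
$$\Delta_{k+1}^2\le\gamma_{\rm dec}^2\Delta_k^2+\gamma_{\rm inc}^2(f_k-f_{k+1})/c_1.$$
Summation gives $(1-\gamma_{\rm dec}^2)\sum_{k<K}\Delta_k^2\le\Delta_0^2+\gamma_{\rm inc}^2(f_0-f_K)/c_1$. Combining this with (13) proves (9). ∎

## Appendix B. Proof of Theorem 2.6

*Part (a).* Summing (9) over the runs and applying Theorem 3.3 gives (10).

Consider a run that is never stopped. By (9), $\Delta_k\to0$, so infinitely many iterations are not successful. Let $k'$ be the first such iteration with $k'\ge k$. Lemma 2.5 gives $\pi_{k'}<\kappa_\pi\Delta_{k'}\to0$. For large $k$, the radius is multiplied by $\gamma_{\rm inc}$ in each of the iterations $k,\dots,k'-1$. Hence
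$$\delta_k:=\|x_k-x_{k'}\|\le\Delta_{k'}/(\gamma_{\rm inc}-1)\to0.$$
If $d$ attains $\pi_k$, then $(x_k+d-x_{k'})/(1+\delta_k)$ is admissible at $x_{k'}$. Therefore,
$$\begin{aligned}\pi_k&\le L\delta_k+(1+\delta_k)\pi_{k'}+\nabla f(x_{k'})^T(x_k-x_{k'})\\&\le L\delta_k+(1+\delta_k)\pi_{k'}+f(x_k)-f(x_{k'})+L\delta_k^2/2.\end{aligned}$$
The values $f(x_k)$ are nonincreasing and bounded below, so the right-hand side tends to zero.

*Part (b).* Since $1-2\beta=m/(m+\nu)\ge\frac13$, we have $\sum_{t\le T}\Delta_{t,0}^2\le3T^{1-2\beta}$. Keeping only the terms with $k=0$ in (10) gives
$$\Delta_{\max}T^{-\beta}\sum_{t\le T}\pi_{t,0}\le CT^{1-2\beta},$$
which is the claim.

*Part (c).* Every iteration in a run of Algorithm 2 has radius at least $\gamma_{\rm dec}\Delta_\epsilon$, because a run continues after reducing the radius only if that radius exceeded $\Delta_\epsilon$. By (9), each run terminates. By Lemma 2.5, its final iterate has $\pi\le\kappa_\pi\Delta_\epsilon\le\epsilon/2$. By (6), a point returned in step 1 has $\pi\le\epsilon$.

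Let $S\le T$ be the number of runs. Their hyperparameters are more than $r_\epsilon$ apart, so a cube of diameter at most $r_\epsilon$ contains at most one of them. Thus
$$S\le\lceil\sqrt m/r_\epsilon\rceil^m\le C\epsilon^{-2m/\nu}.$$
Applying (10) to these runs yields
$$\sum_{t=1}^SK_t\le C\big(\epsilon^{-2}S^{m/(m+\nu)}+S\big).$$
By Lemma 3.2, choosing their initial points takes at most $CS\log(2S)$ exact evaluations. Since $\nu/(m+\nu)<\nu/m$,
$$S\log(2S)\le CS^{m/(m+\nu)}S^{\nu/m}\le C\epsilon^{-2}S^{m/(m+\nu)}\le C\mathcal N(T,\epsilon).$$
Both the number of iterations and the cost of the initial points are therefore at most $C\mathcal N(T,\epsilon)$. With the models of Lemma 2.4, each iteration uses $n$ surrogate evaluations and at most one exact evaluation. ∎
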